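\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{A Short Regret Proof for Collaborative Multi-Agent Multi-Armed Bandit Learning in Small-Cell Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two agent-based collaborative multi-agent multi-armed bandit (MAMAB) algorithms of Xu, Tao and Shen for small-cell caching. Their main theorem says that, with an $(\alpha,\beta)$-approximation oracle, the approximation regret over $T$ time slots is $\mathcal{O}(\log T)$. We give a short proof. Apart from a constant, the regret is at most the expectation of a sum $Z$ of gaps. One application of the Cauchy--Schwarz inequality gives $Z^2\le CZ\log T$, and the theorem follows. The argument uses no sampling threshold, auxiliary counter or regret allocation function, and it improves the dependence of the original bound on the network size and the gaps. We also prove logarithmic regret when the oracle is replaced by coordinate ascent, which need not be an approximation oracle for estimated rewards.
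\end{abstract}

\section{Introduction}
Storing files at small base stations (SBSs) shortens delivery and relieves the backhaul \cite{femto}. When user preference is unknown, the SBSs must learn what to store while they serve requests. For a single SBS, this is a combinatorial bandit problem \cite{blasco}. For SBSs with overlapping coverage, Xu, Tao and Shen \cite{xts} propose two agent-based collaborative MAMAB algorithms. Their main theoretical result \cite[Lemma 2]{xts} is that both have $(\alpha,\beta)$-approximation regret $\mathcal{O}(\log T)$.

Several works analyze algorithms of this type, which add a confidence width to each empirical mean \cite{auer,gai}. These analyses bound the loss in one slot by a sum of widths, and they differ in how they add up these bounds. The authors in \cite{cwy} attach an auxiliary counter to each arm and compare it with a sampling threshold, and the proof in \cite{xts} follows them. The work \cite{kveton} obtains the optimal order for linear rewards through an infinite cascade of thresholds and events. The simplest published analysis that we know is the reverse amortization of Wang and Chen \cite[Appendix B.2]{wc}, which is reused in \cite{liu}. It doubles the one-slot inequality, subtracts a share of the gap from each arm, bounds the result by a piecewise allocation function, and sums that function up to a threshold. Thus, each of these proofs must decide when an arm has been sampled enough and treat the two sides of this decision separately.

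A different idea appears in reinforcement learning. The authors in \cite{jaksch,tirinzoni} apply a square-root regret bound to the suboptimal episodes only and then solve for their number. The work \cite{he} combines this with a dyadic division of the gaps, and \cite{gutowski} applies the Cauchy--Schwarz inequality to the deviating rounds of each stage of a greedy bandit algorithm. Bounding the regret by a function of itself is also the self-bounding technique of \cite{zs}.

In this paper, we borrow that idea. Our observation is that, once each arm is weighted by its smallest gap, it replaces the whole counting part of the earlier proofs. The concentration bound and the one-slot inequality remain the standard ones. Our contributions are the following.

\begin{itemize}
\item We prove \cite[Lemma 2]{xts} for both algorithms, unchanged, and for every $(\alpha,\beta)$-approximation oracle (Theorem~\ref{thm}). The only concentration result used is Hoeffding's inequality. The bound has the same order as those in \cite{kveton,wc}.
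\item We treat the coordinate ascent routine used in \cite{xts}. Its factor $1/2$ is proved there for the true reward, but the routine is run on estimated rewards, where that factor can fail. We show that logarithmic regret holds nevertheless (Corollary~\ref{cor}). Local search in bandits is also studied in \cite{benade}, where a different algorithm attains regret $\mathcal{O}(\log^3T)$ for a general class of problems.
\end{itemize}

Section II describes the system and Section III defines the regret. Section IV presents the algorithms and the results, and Section V concludes. The proof of the main theorem is Appendix B, which is independent of the other two appendices.

\emph{Notations}: Bold letters are vectors and matrices, $\mathbb{I}\{\cdot\}$ is the indicator of an event, $\neg E$ is the complement of $E$, and logarithms are natural.

\section{System Model}
We recall the model of \cite{xts}.

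\subsection{Network Model}
There are $M$ SBSs and $U$ users. User $u$ can reach the SBSs in a set $\mathcal{M}_u$, which is ordered by distance from $u$, with ties broken by a fixed rule. SBS $m$ covers the users in $\mathcal{U}_m=\{u: m\in\mathcal{M}_u\}$. The other SBSs that share a user with $m$ form the set $\Gamma(m)$.

\subsection{Cache Model}
The library has $F$ files of unit size. A placement is a matrix $\A\in\{0,1\}^{M\times F}$ with at most $S$ ones in each row, where $a_{m,f}=1$ means that SBS $m$ stores file $f$.

\subsection{Service Model}
A request of user $u$ is served by the first SBS $m\in\mathcal{M}_u$ that stores the file, with a delay $d_{m,u}$ that increases with distance. If there is no such SBS, the core network serves it with a larger delay $d_0$. The reward is the delay saved. Put $w_{m,u}=d_0-d_{m,u}>0$ for $m\in\mathcal{M}_u$ and $w_{m,u}=0$ otherwise. A request of $u$ for $f$ then earns $\max_m a_{m,f}w_{m,u}$.

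\section{Problem Formulation}
The theorem concerns the stationary environment. The delays are fixed, and in each slot $t$ user $u$ requests a file $q_u^t$ with $P[q_u^t=f]=p_{u,f}$. The requests of a slot are independent of the past, and their law is the same in every slot. The expected reward of a placement is
\begin{equation}\label{eq:R}
R(\A)=\sum_{u,f}p_{u,f}\max_m a_{m,f}w_{m,u}\ \ge 0.
\end{equation}
Let $\A^*$ be a maximizer and $R^*=R(\A^*)$.

The SBSs do not know $p_{u,f}$, and they choose $\A^t$ before seeing the requests of slot $t$. For $\alpha,\beta\in(0,1]$, the $(\alpha,\beta)$-approximation regret \cite{cwy} is
\begin{equation}
\Reg_{\alpha,\beta}(T)=\sum_{t=1}^T\big(\alpha\beta R^*-\E[R(\A^t)]\big).
\end{equation}
For $\alpha=\beta=1$, this is the ordinary regret.

\section{Cache Strategy in Stationary Environment}
In this section, we first write the two algorithms in one notation. We then state the guarantees and compare the proof with earlier ones.

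\subsection{Agent-based Collaborative MAMAB}
Each algorithm keeps statistics for a family of local joint actions, which we call arms. An arm $i$ has an SBS $m$, a file $f$, a group of users $\mathcal{G}_i\subseteq\mathcal{U}_m$, and a condition on the placement under which it is \emph{active}.

\subsubsection{SBS perspective}
An arm is a triple $i=(m,f,\mathbf{b})$, where $\mathbf{b}$ prescribes $a_{n,f}$ for all $n\in\{m\}\cup\Gamma(m)$. It is active when $\A$ agrees with $\mathbf{b}$. Its group consists of the users who would then obtain $f$ from $m$. This group is determined by $\mathbf{b}$, since $\mathcal{M}_u\subseteq\{m\}\cup\Gamma(m)$ for $u\in\mathcal{U}_m$.

\subsubsection{User perspective}
An arm is a triple $i=(m,f,\mathcal{V})$ with $\mathcal{V}\subseteq\Gamma(m)$. It is active when $m$ stores $f$ and no SBS in $\mathcal{V}$ does. Its group consists of the users $u\in\mathcal{U}_m$ for whom $\mathcal{V}$ is exactly the set of SBSs preceding $m$ in $\mathcal{M}_u$.

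\medskip
Arms with an empty group have zero reward and zero estimate, so we discard them. Let $N\le M2^{M-1}F$ be the number of remaining arms. Let $\mathcal{I}(\A)$ be the set of arms active under $\A$, and let $K=\max_{\A}|\mathcal{I}(\A)|$. In the SBS perspective, $K\le MS$.

When arm $i$ is active in slot $t$, its SBS observes
\[
X_i^t=\sum_{u\in\mathcal{G}_i}w_{m,u}\,\mathbb{I}\{q_u^t=f\}\in[0,B_i],
\qquad B_i=\sum_{u\in\mathcal{G}_i}w_{m,u}.
\]
Write $\mu_i=\E[X_i^t]$. In both perspectives, the groups of the active arms with SBS $m$ and file $f$ partition the users who would obtain $f$ from $m$. Hence
\begin{equation}\label{eq:lin}
R(\A)=\sum_{i\in\mathcal{I}(\A)}\mu_i .
\end{equation}

In an initial phase $t=0$, random placements, chosen independently of the requests, are used until every arm has been active. As in \cite{xts}, this phase may take several slots and the regret is counted from $t=1$. Let $T_i^{t-1}\ge1$ be the number of observations of arm $i$ before slot $t$, and let $\overline{\mu}_i^{\,t-1}$ be their average. The estimated rewards in slot $t$ are
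\begin{equation}
\widehat{\mu}_i^{\,t}=\overline{\mu}_i^{\,t-1}+\rho_i^t,\qquad
\rho_i^t=B_i\sqrt{\frac{3\log t}{2T_i^{t-1}}},\qquad
\widehat{R}^t(\A)=\sum_{i\in\mathcal{I}(\A)}\widehat{\mu}_i^{\,t}.
\end{equation}
The placement $\A^t$ is obtained by approximately maximizing $\widehat{R}^t$. An $(\alpha,\beta)$-\emph{approximation oracle} is a routine that, for any estimates, returns with probability at least $\beta$ a placement satisfying
\begin{equation}\label{eq:oracle}
\widehat{R}^t(\A^t)\ge\alpha\max_{\A}\widehat{R}^t(\A).
\end{equation}

\subsection{Coordinate Ascent}
The routine suggested in \cite{xts} lets the SBSs improve their own caches in turn. We assume that it runs until no SBS can improve, as does the proof of \cite[Lemma 1]{xts}, and we call its output a \emph{local maximum}.

A local maximum need not satisfy \eqref{eq:oracle} with $\alpha=1/2$. In the SBS perspective, take $M=F=2$ and $S=1$, where the SBSs share users and each is the nearest SBS of some user. Give estimate $1$ to the two arms in which both SBSs store file $1$, estimate $3$ to the two arms in which both store file $2$, and estimate $0$ to all others. Storing file $1$ at both SBSs is then a local maximum of value $2$, while the maximum is $6$. The following lemma serves in place of \eqref{eq:oracle}.

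\begin{lemma}\label{lem}
Suppose that $\widehat{R}\ge R$ on all placements and that $\A$ is a local maximum of $\widehat{R}$. Then
\[
R^*-2R(\A)\le M\big[\widehat{R}(\A)-R(\A)\big].
\]
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

Taking $\widehat{R}=R$ recovers \cite[Lemma 1]{xts}.

\subsection{Regret Guarantee}
Define the gap of a placement by $\Delta(\A)=\alpha R^*-R(\A)$. Let $\Delta_i$ be the smallest positive gap of a placement under which arm $i$ is active, with $\Delta_i=\infty$ if there is none. There are finitely many placements, so $\Delta_i>0$. Put $\Delta_{\min}=\min_i\Delta_i$ and $\Delta_{\max}=\max_{\A}\max\{\Delta(\A),0\}$.

\begin{theorem}\label{thm}
For either agent-based collaborative MAMAB algorithm, any $(\alpha,\beta)$-approximation oracle and every $T\ge1$,
\begin{equation}\label{eq:main}
\Reg_{\alpha,\beta}(T)\le 24K\log T\sum_i\frac{B_i^2}{\Delta_i}+\frac{\pi^2}{3}N\Delta_{\max}.
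\end{equation}
In particular, $\Reg_{\alpha,\beta}(T)$ is at most $\mathcal{O}(\log T)$.
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

\begin{corollary}\label{cor}
If instead each $\A^t$ is a local maximum of $\widehat{R}^t$, then, with the gaps defined for $\alpha=1/2$,
\[
\Reg_{1/2,\,1}(T)\le 6M^2K\log T\sum_i\frac{B_i^2}{\Delta_i}+\frac{\pi^2}{3}N\Delta_{\max}.
\]
\end{corollary}
\begin{proof}
The proof is in Appendix C.
\end{proof}

\subsection{Comparison with Earlier Proofs}
Table~\ref{tab} lists what each analysis needs after the common one-slot inequality, which is \eqref{eq:slot} below. The works \cite{cwy,wc} also cover nonlinear rewards, and the table shows their specialization to \eqref{eq:lin}.

\begin{table}[h]
\centering
\caption{Adding up the one-slot inequalities when all $B_i\le1$}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Analysis} & \textbf{Devices} & \textbf{Order of the coefficient of $\log T$}\\
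\hline
\cite{xts} & Auxiliary counters and a threshold & $NK^2\Delta_{\max}/\Delta_{\min}^2$\\
\cite{cwy} & Auxiliary counters and a threshold for each gap & $NK^2/\Delta_{\min}$\\
\cite{kveton} & Infinite cascade of thresholds and events & $NK/\Delta_{\min}$\\
\cite{wc} & Reverse amortization, thresholds, allocation function & $NK/\Delta_{\min}$\\
This paper & One Cauchy--Schwarz inequality & $NK/\Delta_{\min}$\\
\hline
\end{tabular}
\end{table}

The explicit bound in \cite[Appendix B]{xts} involves a smoothness function, which for a sum of $K$ terms is $x\mapsto Kx$. With $B=\max_iB_i$, it reads
\begin{equation}\label{eq:old}
\Big(\frac{6K^2B^2\log T}{\Delta_{\min}^2}+\frac{\pi^2}{3}\Big)M2^{M-1}F\,\Delta_{\max}.
\end{equation}
The leading term of \eqref{eq:main} is at most $4\Delta_{\min}/(K\Delta_{\max})$ times that of \eqref{eq:old}, so \eqref{eq:main} implies \eqref{eq:old} whenever $K\ge4$. A remark in Appendix B recovers the constant in \eqref{eq:old} for $K\le3$ as well.

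\section{Conclusion}
We gave a short proof of logarithmic approximation regret for both agent-based collaborative MAMAB algorithms. The loss in the suboptimal slots is bounded by square roots of activation counts, and these counts are bounded in turn by the same loss. No sampling threshold has to be chosen. The argument also covers coordinate ascent run on the estimated rewards.

\appendices
\section{Proof of Lemma \ref{lem}}
We use the classical exchange argument for local optima \cite{fnw,vetta}, one request at a time. Let $\A^{(m)}$ be the placement $\A$ with row $m$ replaced by row $m$ of $\A^*$. Fix $u$ and $f$, and write $v(\A)=\max_m a_{m,f}w_{m,u}$. Let SBS $j$ attain this maximum for $\A$, and let SBS $k$ attain it for $\A^*$. Then
\[
\sum_{m=1}^M\big[v(\A^{(m)})-v(\A)\big]\ge v(\A^*)-2v(\A).
\]
Indeed, term $k$ is at least $v(\A^*)-v(\A)$. If $j\ne k$, term $j$ is at least $-v(\A)$. All other terms are nonnegative, because they leave row $j$ unchanged. Multiplying by $p_{u,f}$ and summing as in \eqref{eq:R} gives
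\[
R^*-2R(\A)\le\sum_{m=1}^M\big[R(\A^{(m)})-R(\A)\big].
\]
The lemma follows since $R(\A^{(m)})\le\widehat{R}(\A^{(m)})\le\widehat{R}(\A)$. \qed

\section{Proof of Theorem \ref{thm}}
Let $O_t$ be the event \eqref{eq:oracle}, and let $E_t$ be the event that $|\overline{\mu}_i^{\,t-1}-\mu_i|\le\rho_i^t$ for all arms $i$. Define
\[
\mathcal{T}=\{1\le t\le T:\ O_t\text{ and }E_t\text{ hold, and }\Delta(\A^t)>0\},\qquad
Z=\sum_{t\in\mathcal{T}}\Delta(\A^t).
\]
Since $P[O_t]\ge\beta$ and $R\ge0$, we have
\begin{equation}\label{eq:reduce}
\Reg_{\alpha,\beta}(T)\le\sum_{t=1}^T\E\big[\mathbb{I}\{O_t\}\Delta(\A^t)\big]
\le\E[Z]+\Delta_{\max}\sum_{t=1}^TP[\neg E_t].
\end{equation}

\emph{The second term.} Condition on the initial placements, so that each $T_i^0$ is fixed. Whether an arm is active is decided before the requests of the slot are drawn. Its successive observations, continued by independent copies after slot $T$, are therefore i.i.d. Hoeffding's inequality \cite{hoeffding} states that the average of $s$ i.i.d. variables in $[0,B_i]$ differs from its mean by more than $x$ with probability at most $2e^{-2sx^2/B_i^2}$. For $x=B_i\sqrt{3\log t/(2s)}$, this equals $2t^{-3}$. A union bound over the $N$ arms and the $t$ possible values $s=T_i^0,\ldots,T_i^0+t-1$ of $T_i^{t-1}$ gives $P[\neg E_t]\le2Nt^{-2}$. Thus the second term is at most $\pi^2N\Delta_{\max}/3$.

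\emph{The first term.} We bound $Z$ on every sample path. On $E_t$, each arm satisfies $\mu_i\le\widehat{\mu}_i^{\,t}\le\mu_i+2\rho_i^t$. For $t\in\mathcal{T}$, it follows from \eqref{eq:lin} and \eqref{eq:oracle} that $\alpha R^*\le\alpha\widehat{R}^t(\A^*)\le\widehat{R}^t(\A^t)$, and hence
\begin{equation}\label{eq:slot}
\Delta(\A^t)\le\widehat{R}^t(\A^t)-R(\A^t)\le\sum_{i\in\mathcal{I}(\A^t)}B_i\sqrt{\frac{6\log T}{T_i^{t-1}}}.
\end{equation}
Let $n_i$ be the number of slots of $\mathcal{T}$ in which arm $i$ is active. With all sums over $i$ restricted to arms with $n_i>0$, we obtain
\begin{equation}\label{eq:self}
\begin{aligned}
Z&\overset{(a)}{\le}\sum_i\sum_{k=1}^{n_i}B_i\sqrt{\frac{6\log T}{k}}
\overset{(b)}{\le}\sqrt{24\log T}\sum_iB_i\sqrt{n_i}\\
&\overset{(c)}{\le}\sqrt{24\log T\sum_i\frac{B_i^2}{\Delta_i}}\ \sqrt{\sum_in_i\Delta_i}
\overset{(d)}{\le}\sqrt{24\log T\sum_i\frac{B_i^2}{\Delta_i}}\ \sqrt{KZ}.
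\end{aligned}
\end{equation}
Step (a) sums \eqref{eq:slot} over $\mathcal{T}$: before the $k$-th of its $n_i$ slots, arm $i$ has at least $k$ observations, counting the initial one. Step (b) is $\sum_{k\le n}k^{-1/2}\le2\sqrt{n}$. Step (c) is the Cauchy--Schwarz inequality. Step (d) holds because a slot $t\in\mathcal{T}$ has at most $K$ active arms, each with $\Delta_i\le\Delta(\A^t)$.

If $Z>0$, squaring \eqref{eq:self} and dividing by $Z$ gives $Z\le24K\log T\sum_iB_i^2/\Delta_i$. This also holds if $Z=0$. Substitution in \eqref{eq:reduce} proves the theorem. \qed

\medskip
\emph{Remark.} The exact constant in \eqref{eq:old} is not needed for the theorem, but the threshold used in \cite{xts} recovers it for every $K$. By \eqref{eq:slot}, each slot of $\mathcal{T}$ activates an arm with $T_i^{t-1}\le Q=6K^2B^2\log T/\Delta_{\min}^2$. This can happen at most $Q$ times for each arm, so $Z\le NQ\Delta_{\max}$, and \eqref{eq:reduce} gives \eqref{eq:old}.

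\section{Proof of Corollary \ref{cor}}
Follow Appendix B with $\alpha=1/2$, $\beta=1$ and $O_t$ the sure event. On $E_t$, we have $\widehat{R}^t\ge R$ on all placements, so Lemma~\ref{lem} gives
\[
\Delta(\A^t)\le\frac{M}{2}\big[\widehat{R}^t(\A^t)-R(\A^t)\big].
\]
The upper bounds in \eqref{eq:slot} and \eqref{eq:self} are thus multiplied by $M/2$, and the final bound on $Z$ by $M^2/4$. The second term of \eqref{eq:reduce} is unchanged. \qed

\end{document}
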